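\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\DDD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Lap}{\operatorname{Lap}}

\title{Private Everlasting Prediction by Self-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor receives one labeled sample and then classifies an endless stream of queries, keeping both the sample and the queries differentially private. Every concept class has such a predictor with sample complexity roughly quadratic in its VC dimension [Naor, Nissim, Stemmer and Yan, 2023]. The known proof combines the sparse vector technique, a relabeling procedure built on the exponential mechanism, and privacy amplification by subsampling.

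We give a short proof that uses none of these. Our predictor answers by a noisy vote and retrains on its own confident answers by maximizing the margin. Privacy is one application of the composition theorem. Accuracy follows from the classical margin argument for voting classifiers. The sample complexity is $\tilde O(\VC^2/(\alpha^2\eps^2))$, and a small change to the vote brings it down to $\tilde O(\VC^2/(\alpha\eps^2))$.
\end{abstract}

\section{Introduction}

A private learner \citep{KLNRS08} must publish an accurate hypothesis that reveals little about any single training example. This can be impossible even for a class of VC dimension one, such as thresholds on the real line \citep{BNSV15,ALMM19}. \citet{DF18} therefore suggested keeping the hypothesis hidden and releasing only its predictions.

\paragraph{Private everlasting prediction.}
\citet{NNSY23} showed that a finite sample can support infinitely many private predictions, provided that the predictor may learn from the queries, which it must then protect as well. Their predictor works in phases, and the queries of one phase become the training set of the next.

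The difficulty is to label these queries. The predictor's own answers contain errors, need not agree with any concept in the class, and come from a majority vote that can double the error in each phase. Naor et al.\ therefore discard the answers and relabel the queries with Algorithm \texttt{LabelBoost} of \citet{BNS21}. The relabeling needs its own privacy and accuracy analysis. It also adds a constant to the privacy loss, which subsampling then has to cancel.

\subsection{Our contributions}

We show that the answers can be kept, and obtain a simpler proof of the main theorem of \citet{NNSY23}.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
Every concept class $C$ has a private everlasting predictor with error $\alpha$ and privacy parameter $\eps$ that uses $\tilde O(\VC(C)^2/(\alpha^2\eps^2))$ labeled examples.
\end{theorem}

\paragraph{A generic construction.}
A phase of our algorithm, \texttt{SelfTrain}, has two steps.
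\begin{itemize}
\item {\bf Training.} Cut the current data into blocks. On each block find a convex combination of concepts with maximum margin. We call it a \emph{teacher}.
\item {\bf Query answering.} Add Laplace noise to the teachers' average vote. If the result is far enough from zero, its sign is both the answer and the query's label in the next phase. Otherwise give a default answer and leave the query unlabeled.
\end{itemize}

\paragraph{Why it works.}
A record affects one teacher in one phase, and that phase passes on nothing about its teachers except the noisy votes. This gives privacy.

For accuracy, observe that the average teacher is itself a convex combination of concepts, and it fits \emph{all} the confident labels with a margin, including the wrong ones. So a new teacher never has to give up a correct label in order to fit a wrong one. Consequently, the set on which the vote is confident and correct survives into the next phase, apart from a generalization loss that we make summable. The margin shrinks by a constant factor per phase, and the geometric growth of the data pays for this.

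\paragraph{Strength of the result.}
We use the definitions of Naor et al.\ unchanged. Up to the leading absolute constant, our sample size is at most theirs for every setting of the parameters (Remark~\ref{rem:compare}). The whole proof is in Appendices~\ref{app:facts} and~\ref{app:accuracy}.

The May 2023 statement of their theorem is cubic in $1/\alpha$, but \citet{Stemmer24} quotes it in the sharper form $\tilde O(\VC(C)^2/(\alpha\eps^2))$. Appendix~\ref{app:linear} proves that form too, by letting the vote fade as unconfident answers accumulate.

\subsection{Related work}

\paragraph{Private everlasting prediction.}
The model is due to \citet{NNSY23}, as is the plan of growing phases in which $k$ teachers answer about $k^2$ queries. We know of no other proof for general classes. \citet{Stemmer24} adapts their construction to poisoned queries, and gives efficient predictors for rectangles and decision stumps. \citet{Yan26} handles long adversarial query streams but does not protect the queries.

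\paragraph{Teachers, students and margins.}
A noisy vote over disjoint blocks is an instance of sample-and-aggregate \citep{NRS07}. Training a student on such votes appears in \citet{PAEGT17} and \citet{BTT18}, and \citet{PSMRTE18} keep only the confident votes. Those works train one generation of students on public points. Self-training goes back to \citet{Scudder65}. Our Lemma~\ref{lem:margin} is the margin bound of \citet{SFBL98}, in its zero-training-error form and restricted to a subset of the domain, and we prove it by their sampling argument. What we add is the observation that maximum-margin students can be iterated forever.

\paragraph{Paying only for hard queries.}
Lemma~\ref{lem:zeros}, used only in Appendix~\ref{app:linear}, is a version of the privacy guarantee of \texttt{BetweenThresholds} \citep{BSU17} without threshold noise, as in \citet{CL23}. We prove it directly by bounding a moment of the likelihood ratio, in the style of \citet{BS16}. In such mechanisms the count of hard queries can itself expose a query. \citet{KMMNS23} and \citet{Stemmer24} deal with this by a separate private stopping rule, for which our fading vote is a substitute.

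\subsection{Discussion and open problems}

Training a teacher is a linear program, and separation for its dual is weighted empirical risk minimization over $C$. By the ellipsoid method \citep{GLS88}, the teachers can thus be trained in polynomial time given an oracle for that problem. Such an oracle can be harder to implement than a realizable learner, so we do not settle whether every efficient PAC learner yields an efficient predictor. We also leave open the question of Naor et al.\ whether a sample linear in the VC dimension suffices.

\section{Preliminaries}

\subsection{Preliminaries from differential privacy}

Random variables $Y^0,Y^1$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[Y^b\in E]\le e^\eps\Pr[Y^{1-b}\in E]+\delta$ for every event $E$ and both $b\in\{0,1\}$. This relation is preserved by applying the same randomized map to both variables (post-processing), and by taking mixtures with the same weights.

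The Laplace distribution $\Lap(\sigma)$ has density proportional to $e^{-|\nu|/\sigma}$. If $\nu\sim\Lap(\sigma)$, then $\Pr[|\nu|>u]=e^{-u/\sigma}$ for $u\ge0$, and $s+\nu$ and $s'+\nu$ are $(|s-s'|/\sigma,0)$-indistinguishable \citep{DMNS06}.

\subsection{Preliminaries from PAC learning}

We write labels as $\pm1$. Throughout, $C$ is a class of functions $X\to\{-1,1\}$ of finite VC dimension $d\ge1$, and we make the usual measurability assumptions. The set $\conv(C)$ consists of the finite convex combinations of members of $C$, so its elements map $X$ to $[-1,1]$. The \emph{margin} of $f\in\conv(C)$ on a labeled point $(x,y)$ is $yf(x)$.

\section{Private everlasting prediction}

Both definitions are from \citet{NNSY23}. A \emph{predictor} $\AAA$ receives $n$ labeled examples and selects a hypothesis $h_0:X\to\{-1,1\}$. In round $r=1,2,\dots$ it receives a query $x$, answers $h_{r-1}(x)$, and selects $h_r$.

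\begin{definition}[accuracy]
$\AAA$ is an \emph{$(\alpha,\beta,n)$-everlasting predictor} for $C$ if the following holds for all $c\in C$ and all distributions $\DDD$ on $X$. When the training points and the queries are i.i.d.\ from $\DDD$ and the training labels are given by $c$, with probability at least $1-\beta$ we have $\DDD\{x:h_r(x)\ne c(x)\}\le\alpha$ for all $r\ge0$ simultaneously.
\end{definition}

\begin{definition}[privacy]\label{def:privacy}
Consider the following experiment with a bit $b$ and a horizon $t$. An adversary $\BBB$ supplies an arbitrary training set and then $t$ adaptively chosen queries. At most once, either at one training example or at one query, it supplies two values $z^0,z^1$, and $\AAA$ receives $z^b$. This is the \emph{challenge}. The view of $\BBB$ consists of its coins and the answers to all queries other than the challenge. $\AAA$ is \emph{$(\eps,\delta)$-private} if, for all $\BBB$ and $t$, the views for $b=0$ and $b=1$ are $(\eps,\delta)$-indistinguishable.
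\end{definition}

A predictor with both properties is an \emph{$(\alpha,\beta,\eps,\delta,n)$-private everlasting predictor}.

\section{Tools from prior works}

Besides the Chernoff--Hoeffding bounds we use three textbook results.

\begin{lemma}[composition \citep{DRV10,DR14}]\label{lem:comp}
Consider two random sequences of length $R$. Suppose that after every common prefix the conditional laws of the next element are $(\eta,\delta_0)$-indistinguishable. Then the sequences are $(R\eta,R\delta_0)$-indistinguishable. If $\delta_0=0$, they are also $\big(\eta\sqrt{2R\ln(1/\delta)}+R\eta(e^\eta-1),\,\delta\big)$-indistinguishable for every $\delta\in(0,1)$.
\end{lemma}

\begin{lemma}[\citealp{Sauer72}]\label{lem:sauer}
The class $C$ labels any $M\ge d$ points in at most $(eM/d)^d$ ways.
\end{lemma}

\begin{lemma}[relative VC bound \citep{AS93}]\label{lem:vc}
Let $\mathcal F$ be a family of subsets of $X$ that has at most $\Pi$ traces on any $2M$ points. Let $\hat\DDD$ be the empirical distribution of $M$ i.i.d.\ points from $\DDD$, and let $\xi>0$. With probability at least $1-4\Pi e^{-M\xi/4}$, every $A\in\mathcal F$ satisfies $\DDD(A)\le\hat\DDD(A)+\sqrt{\xi\,\DDD(A)}$, and hence $\DDD(A)\le2\hat\DDD(A)+\xi$.
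\end{lemma}

\section{A Generic Construction}

Fix $\alpha,\beta,\delta\in(0,1/16)$ and $\eps\in(0,1]$. With absolute constants $K_1,K_2\ge1$ chosen in Claim~\ref{clm:param}, put
\[
\Lambda=\ln\frac{d}{\alpha\beta\eps\delta},\qquad
m=\Big\lceil K_1\frac d\alpha\ln^2\frac1\alpha\Big\rceil,\qquad
k=\Big\lceil K_2\frac{m}{\eps^2}\Lambda^2\ln\frac1\delta\Big\rceil .
\]
The margin, block size, number of teachers, data size and noise scale of phase $i\ge0$ are
\[
\gamma_i=16^{-i},\qquad m_i=m\gamma_i^{-5},\qquad k_i=k\gamma_i^{-9},\qquad n_i=k_im_i,\qquad
\sigma_i=\frac{6\sqrt{n_{i+1}\ln(1/\delta)}}{\eps k_i}.
\]
Let $T_\tau(w)$ be the sign of $w$ if $|w|\ge\tau$, and $0$ otherwise. A \emph{record} is a pair $(x,y)\in X\times\{-1,0,1\}$. It is \emph{labeled} if $y\ne0$.

\begin{framed}
\noindent{\bf Algorithm \texttt{SelfTrain}}

\smallskip
\noindent{\bf Initial input:} a list $S_0$ of $n=km$ labeled records.

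\smallskip
\noindent For phase $i=0,1,2,\dots$:
\begin{enumerate}
\item Cut $S_i$ into $k_i$ consecutive blocks of $m_i$ records. For each block choose a teacher $f\in\conv(C)$ that maximizes the smallest margin on the labeled records of the block. Let $F_i$ be the average of the $k_i$ teachers.
\item\label{step:answer} Start with $S_{i+1}$ empty. For each of the next $n_{i+1}$ queries $x$, use a fresh $\nu\sim\Lap(\sigma_i)$ to compute
\[
w(x)=F_i(x)+\nu,\qquad y=T_{2\gamma_{i+1}}(w(x)).
\]
Append $(x,y)$ to $S_{i+1}$. Answer $y$ if $y\ne0$, and $1$ otherwise.
\end{enumerate}
\end{framed}

The maximum exists because $\conv(C)$ restricted to a block is a polytope. Ties, including the case of a block with no labeled record, are broken by a fixed rule that looks only at the block. Each $\nu$ is drawn before its query arrives, so the answer is a fixed function of $x$. This function is the hypothesis of the round.

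\begin{theorem}\label{thm:main}
Algorithm \texttt{SelfTrain} is an $(\alpha,\beta,\eps,\delta,n)$-private everlasting predictor for $C$ with
\[
n=O\Big(\frac{d^2\ln^4(1/\alpha)}{\alpha^2\eps^2}\,\Lambda^2\ln\frac1\delta\Big).
\]
\end{theorem}

The bound is the value of $km$. The two remaining assertions are proved in Appendix~\ref{app:accuracy}.

\begin{theorem}[accuracy]\label{thm:accuracy}
\texttt{SelfTrain} is an $(\alpha,\beta,n)$-everlasting predictor for $C$.
\end{theorem}

\begin{claim}[privacy]\label{clm:privacy}
\texttt{SelfTrain} is $(\eps,\delta)$-private.
\end{claim}

\begin{remark}\label{rem:compare}
For the same range of parameters, Theorem~5.1 of \citet{NNSY23} gives error $6\alpha$ and failure probability $4\beta$ from
\[
\Theta\Big(\frac{(d\ln(1/\alpha)+\ln(1/\beta))^2}{\alpha^3\eps^2}\,\Lambda^2\ln\frac1\delta\Big)
\]
examples. Since $\ln^2(1/\alpha)\le1/\alpha$ and surplus examples can be ignored, Theorem~\ref{thm:main} implies that bound. The leading constants are large in both results, and we have not tried to optimize or compare them.
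\end{remark}

\appendix

\section{Two Technical Facts}\label{app:facts}

Fix a target $c\in C$ and a distribution $\DDD$. For $G\subseteq X$, call a list of points \emph{$(G,\gamma,a)$-good} if every $f\in\conv(C)$ that has $c(x)f(x)\ge\gamma$ at all listed points in $G$ satisfies
\[
\DDD\{x\in G: c(x)f(x)<\gamma/2\}\le a .
\]

\begin{lemma}[margins generalize]\label{lem:margin}
There is an absolute constant $K_0$ such that, for all $G\subseteq X$, $\gamma\in(0,1]$ and $a\in(0,1/2]$, a list of $M\ge K_0\frac{d}{a\gamma^2}\ln^2\frac1{a\gamma}$ i.i.d.\ points from $\DDD$ is $(G,\gamma,a)$-good with probability at least $1-a$.
\end{lemma}

\begin{proof}
Let $L=\lceil32\gamma^{-2}\ln(4/a)\rceil$. For an average $g$ of $L$ concepts, let $A_g=\{x\in G:c(x)g(x)<3\gamma/4\}$. By Lemma~\ref{lem:sauer} these sets have at most $(2eM/d)^{dL}$ traces on $2M$ points. So by Lemma~\ref{lem:vc},
\begin{equation}\label{eq:uniform}
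\DDD(A_g)\le2\hat\DDD(A_g)+a/4\qquad\text{for all }g,
\end{equation}
except with probability $4(2eM/d)^{dL}e^{-Ma/16}$. For large $K_0$, the ratio $M/d$ is at least a large multiple of $(L/a)\ln(L/a)$. Then $Ma/16\ge2dL\ln(2eM/d)$, and the failure probability is at most $4e^{-L}\le a$.

Assume \eqref{eq:uniform}. Let $f\in\conv(C)$ have $c(x)f(x)\ge\gamma$ at all listed points in $G$, and put $W=\{x\in G:c(x)f(x)<\gamma/2\}$. Let $g$ be the average of $L$ concepts drawn independently according to the weights of $f$. At any fixed $x$, Hoeffding's inequality bounds the probability that $g(x)$ deviates from $f(x)$ by more than $\gamma/4$ in a given direction by $e^{-L\gamma^2/32}\le a/4$. Thus each listed point lies in $A_g$ with probability at most $a/4$, and each point of $W$ lies in $A_g$ with probability at least $1-a/4$. Averaging \eqref{eq:uniform} over $g$ gives $\DDD(W)-a/4\le a/2+a/4$.
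\end{proof}

\begin{claim}[parameters]\label{clm:param}
Let $a_i=\alpha\gamma_i^2/32$ and $\beta_i=2^{-i}\beta/6$. The constants $K_1,K_2$ can be chosen so that, for all $i\ge0$,
\[
m_i\ge K_0\frac{d}{a_i\gamma_i^2}\ln^2\frac1{a_i\gamma_i},\qquad
e^{-k_i\gamma_i^2/512}\le\beta_i,\qquad
n_{i+1}\,e^{-\gamma_{i+1}/(2\sigma_i)}\le\beta_i .
\]
\end{claim}

\begin{proof}
The right side of the first inequality is $\frac{32K_0d}{\alpha\gamma_i^4}\ln^2\frac{32}{\alpha\gamma_i^3}=O\big(\frac{d}{\alpha\gamma_i^5}\ln^2\frac1\alpha\big)$, which fixes $K_1$. Next, $k_i\gamma_i^2\ge K_2\Lambda16^i$, and since $n_{i+1}=16^{14}k_im_i$,
\begin{equation}\label{eq:snr}
\frac{\gamma_{i+1}}{\sigma_i}=\Omega\bigg(\eps\gamma_i\sqrt{\frac{k_i}{m_i\ln(1/\delta)}}\bigg)=\Omega\big(\sqrt{K_2}\,\Lambda\,16^i\big).
\end{equation}
On the other hand, $\ln(n_{i+1}/\beta_i)=O(\ln K_2+\Lambda+i)$. The implied constants do not depend on $K_2$, so a large enough $K_2$ gives the other two inequalities.
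\end{proof}

\section{Accuracy of Algorithm \texttt{SelfTrain} -- proof of Theorem~\ref{thm:accuracy}}\label{app:accuracy}

We follow the set of points on which every vote so far has been confident and correct:
\[
G_0=X,\qquad G_{i+1}=\{x\in G_i: c(x)F_i(x)\ge3\gamma_{i+1}\}.
\]
Let $E$ be the event that, for every $i\ge0$,
\begin{itemize}
\item[(E1)] the points of all but at most $\gamma_ik_i/16$ blocks of $S_i$ form $(G_i,\gamma_i,a_i)$-good lists, and
\item[(E2)] every noise value of phase $i$ satisfies $|\nu|\le\gamma_{i+1}/2$.
\end{itemize}

\begin{claim}\label{clm:event}
$\Pr[E]\ge1-2\beta/3$.
\end{claim}

\begin{proof}
The set $G_i$ depends only on $F_0,\dots,F_{i-1}$, so it is determined before the points of $S_i$ are drawn. Given $G_i$, the blocks are therefore good independently, each with probability at least $1-a_i\ge1-\gamma_i/32$ by Lemma~\ref{lem:margin} and Claim~\ref{clm:param}. By Hoeffding's inequality, (E1) fails at $i$ with probability at most $e^{-k_i\gamma_i^2/512}\le\beta_i$. By the Laplace tail bound, (E2) fails at $i$ with probability at most $n_{i+1}e^{-\gamma_{i+1}/(2\sigma_i)}\le\beta_i$. Finally, $\sum_i\beta_i=\beta/3$.
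\end{proof}

Call a round of phase $i$ \emph{faithful} if $|w(x)-F_i(x)|\le\gamma_{i+1}$ for all $x\in X$. Call $S_i$ \emph{sound} if
\begin{itemize}
\item[(a)] some member of $\conv(C)$ has margin at least $\gamma_i$ on all labeled records of $S_i$, and
\item[(b)] every record $(x,y)$ of $S_i$ with $x\in G_i$ has $y=c(x)$.
\end{itemize}
The list $S_0$ is sound, since $c$ has margin $1$ on it.

\begin{claim}\label{clm:sound}
In a faithful round of phase $i$, any query $x\in G_{i+1}$ would receive $y=c(x)$. If all rounds of phase $i$ are faithful, then $S_{i+1}$ is sound.
\end{claim}

\begin{proof}
If $x\in G_{i+1}$ then $c(x)w(x)\ge2\gamma_{i+1}$, so $y=c(x)$. This also gives (b). If $y\ne0$ then $yw(x)\ge2\gamma_{i+1}$, so $yF_i(x)\ge\gamma_{i+1}$. As $F_i\in\conv(C)$, this gives (a).
\end{proof}

\begin{claim}\label{clm:loss}
If $S_i$ is sound and (E1) holds, then $\DDD(G_i\setminus G_{i+1})\le\alpha\gamma_i/2$.
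\end{claim}

\begin{proof}
By (a), each teacher has margin at least $\gamma_i$ on the labeled records of its block. By (b), these include all points of the block that lie in $G_i$, with their true labels. Say that a teacher $f$ is \emph{weak} at $x$ if $c(x)f(x)<\gamma_i/2$. The teacher of a good block is then weak on a part of $G_i$ of measure at most $a_i$.

By Markov's inequality, outside a part of $G_i$ of measure at most $16a_i/\gamma_i=\alpha\gamma_i/2$, at most $\gamma_ik_i/16$ teachers of good blocks are weak. At such a point $x\in G_i$, by (E1), at most a $\gamma_i/8$ fraction of all teachers are weak. A weak teacher still has $c(x)f(x)\ge-1\ge\gamma_i/2-2$, so
\[
c(x)F_i(x)\ge\frac{\gamma_i}2-2\cdot\frac{\gamma_i}8=4\gamma_{i+1}.
\]
Hence $x\in G_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Assume $E$, which by Claim~\ref{clm:event} has probability at least $1-\beta$. By (E2) all rounds are faithful. By Claim~\ref{clm:sound}, every $S_i$ is sound and every hypothesis of phase $i$ agrees with $c$ on $G_{i+1}$. By Claim~\ref{clm:loss}, its error is at most $\DDD(X\setminus G_{i+1})\le\sum_{j\ge0}\alpha\gamma_j/2<\alpha$.
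\end{proof}

\subsection{Privacy analysis -- proof of Claim~\ref{clm:privacy}}

Fix $\BBB$ and $t$. After round $t$, feed the algorithm a fixed dummy query until the current phase ends. This does not change the view.

Run the experiments $b=0$ and $b=1$ on the same coins until some phase $j$ begins with different lists $S_j^0\ne S_j^1$. Until then the two runs have the same votes $F_i$, and each record depends only on $F_i$, its own query and its own noise. So the views agree up to that moment, and they agree entirely if it never comes. If it does come, the challenge has been used, and it is the only record in which $S_j^0$ and $S_j^1$ differ.

Condition on the coins of $\BBB$ and on the noise drawn so far. Only one teacher of phase $j$ can depend on $b$, so $|F_j^0-F_j^1|\le2/k_j$ everywhere. Let $Y$ be the sequence of the $n_{j+1}$ symbols $y$ computed in phase $j$. Each query of the phase is a function of the preceding symbols, and it is the same function in both experiments. Given those symbols, the two laws of the next one are therefore $(\eta,0)$-indistinguishable for
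\[
\eta=\frac{2}{k_j\sigma_j}=\frac{\eps}{3\sqrt{n_{j+1}\ln(1/\delta)}}.
\]
By Lemma~\ref{lem:comp} the two laws of $Y$ are $(\eps,\delta)$-indistinguishable, because $e^\eta-1\le2\eta$ and $\frac{\sqrt2}{3}\eps+\frac{2\eps^2}{9\ln(1/\delta)}\le\eps$.

The sequence $Y$ determines the queries and answers of phase $j$, and hence $S_{j+1}$, in a way that does not depend on $b$. Later phases use nothing else from the past. So the whole view is a post-processing of $Y$. Averaging over the conditioning proves the claim. \qed

\section{Linear Dependence on $1/\alpha$}\label{app:linear}

Nothing above relies on this appendix. On queries from $\DDD$ only an $O(\alpha)$ fraction of the symbols $y$ are zero, and we now arrange to pay only for those. Replace the score in Step~\ref{step:answer} by
\[
w(x)=\max\{0,\,1-N/B_i\}\cdot F_i(x)+\nu ,
\]
where $N$ is the number of zeros computed so far in the current phase. Keep the formulas for $m,\gamma_i,m_i,k_i,n_i$, and set
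\[
k=\Big\lceil K_2\frac{\alpha m}{\eps^2}\Lambda^2\ln\frac1\delta\Big\rceil,\qquad
B_i=\Big\lceil\frac{4\alpha n_{i+1}}{\gamma_{i+1}}\Big\rceil,\qquad
\sigma_i=\frac{96\sqrt{B_i\ln(2/\delta)}}{\eps k_i}.
\]

\begin{theorem}\label{thm:linear}
The modified algorithm is an $(\alpha,\beta,\eps,\delta,n)$-private everlasting predictor for $C$ with
\[
n=km=O\Big(\frac{d^2\ln^4(1/\alpha)}{\alpha\eps^2}\,\Lambda^2\ln\frac1\delta\Big).
\]
\end{theorem}

The next lemma takes the place of advanced composition.

\begin{lemma}[paying only for zeros]\label{lem:zeros}
Let $0<\eps\le1\le\ell=\ln(1/\delta)\le B$ with $B$ an integer, let $0<\sigma\le\tau$, and put $\eta=\eps/(24\sqrt{B\ell})$. Let $P$ and $Q$ be the laws of finite sequences of equal length generated by $y_r=T_\tau(s(y_1,\dots,y_{r-1})+\nu_r)$, with independent $\nu_r\sim\Lap(\sigma)$, for $s=s_P$ and $s=s_Q$ respectively. Suppose that $|s_P-s_Q|\le\eta\sigma$ on every prefix, and that $s_P=s_Q$ on every prefix with at least $B$ zeros. Then $P$ and $Q$ are $(\eps,\delta)$-indistinguishable.
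\end{lemma}

\begin{proof}
Fix a prefix. Let $p,q$ be the two laws of the next symbol and let $\rho=p/q$. Then $e^{-\eta}\le\rho\le e^\eta$, so $|\rho-1|\le2\eta$. By the symmetry between signs, assume $s_Q\ge0$ on this prefix. Then
\[
q(-1)=e^{-\tau/\sigma}\Pr[s_Q+\nu\le0]\le\big(q(-1)+q(0)\big)/e ,
\]
so $q(-1)\le q(0)$. Hence $|p(y)-q(y)|\le2\eta q(0)$ for $y\in\{-1,0\}$. Since the three differences sum to zero, $\sum_y|p(y)-q(y)|\le8\eta q(0)$, and therefore $\E_q(\rho-1)^2\le16\eta^2q(0)$.

Put $\lambda=3\ell/\eps$ and $\kappa=32\lambda^2\eta^2=\ell/(2B)\le1/2$. Since $\lambda\eta\le1/8$,
\[
\tfrac12\le\rho^\lambda\le e^{\lambda(\rho-1)}\le1+\lambda(\rho-1)+\lambda^2(\rho-1)^2 .
\]
Together with $\E_q\rho=1$ this gives
\[
\E_{y\sim q}\big[\rho(y)^\lambda(1-\kappa)^{\mathbf 1[y=0]}\big]\le1+16\lambda^2\eta^2q(0)-\kappa q(0)/2=1 .
\]
Apply this at every step up to the $B$th zero, after which $\rho=1$. It shows that $(P/Q)^\lambda(1-\kappa)^{\min\{B,\#\text{zeros}\}}$, evaluated on growing prefixes, is a supermartingale under $Q$. Thus
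\[
\E_P(P/Q)^{\lambda-1}=\E_Q(P/Q)^\lambda\le(1-\kappa)^{-B}\le e^{2\kappa B}=e^\ell .
\]
By Markov's inequality, $\Pr_P[P/Q>e^\eps]\le e^{\ell-(\lambda-1)\eps}\le e^{-\ell}=\delta$. So $P(A)\le e^\eps Q(A)+\delta$ for every event $A$. The roles of $P$ and $Q$ are symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Parameters.} Note that $\alpha m\ge1$. Claim~\ref{clm:param} holds with the same proof, except that \eqref{eq:snr} becomes
\[
\frac{\gamma_{i+1}}{\sigma_i}=\Omega\bigg(\eps\gamma_i^{3/2}\sqrt{\frac{k_i}{\alpha m_i\ln(1/\delta)}}\bigg)=\Omega\big(\sqrt{K_2}\,\Lambda\,4^i\big).
\]
The third inequality of that claim implies $\sigma_i\le\gamma_{i+1}$. Also $B_i\ge k_i\ge\ln(2/\delta)$.

\smallskip
\emph{Accuracy.} Claims~\ref{clm:event}--\ref{clm:loss} are unchanged. Add to $E$ the following requirement for every $i$: if $\DDD(G_{i+1})\ge1-\alpha$, then at most $2\alpha n_{i+1}$ queries of phase $i$ fall outside $G_{i+1}$. The set $G_{i+1}$ is determined before these queries are drawn. By the Chernoff bound, the requirement fails at $i$ with probability at most $e^{-\alpha n_{i+1}/3}\le e^{-k_i/3}\le\beta_i$. So the new event has probability at least $1-\beta$.

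On this event we show by induction that every round is faithful. Consider a round of phase $i$ whose predecessors are all faithful. By Claims~\ref{clm:sound} and~\ref{clm:loss}, $\DDD(G_{i+1})\ge1-\alpha$, and every zero so far in the phase came from a query outside $G_{i+1}$. Hence $N\le2\alpha n_{i+1}$ and
\[
|w(x)-F_i(x)|\le N/B_i+|\nu|\le\gamma_{i+1}\qquad\text{for all }x .
\]
This completes the induction, and accuracy follows as in the proof of Theorem~\ref{thm:accuracy}.

\smallskip
\emph{Privacy.} In phase $i$, Lemma~\ref{lem:zeros} applies with parameters $(\eps/2,\delta/2)$ and permits the noiseless scores to differ by $\eta\sigma_i=2/k_i$. Condition on the coins of $\BBB$ and on all noise up to and including the challenge. Let $S_j$ be the list that contains the challenge record. Two stretches of symbols need attention.
\begin{enumerate}
\item If $j\ge1$, the rest of phase $j-1$. Here $F_{j-1}$ does not depend on $b$. Given the same symbols after the challenge, the two counters $N$ differ by at most one. So the noiseless scores differ by at most $1/B_{j-1}\le2/k_{j-1}$, and both vanish after $B_{j-1}$ further zeros.
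\item Phase $j$. Given the first stretch, $S_j^0$ and $S_j^1$ differ in at most one record, and both counters restart at zero. So the noiseless scores differ by at most $2/k_j$, and both vanish after $B_j$ zeros.
\end{enumerate}
By Lemma~\ref{lem:zeros} each stretch costs $(\eps/2,\delta/2)$, and by Lemma~\ref{lem:comp} the two together cost $(\eps,\delta)$. As before, they determine $S_{j+1}$, and the view is a post-processing of them.
\end{proof}

\end{document}
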